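\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}[1]{1_{#1}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sd}{\mathsf{d}}

\begin{document}
\title{An integral test for undiscounted optimal stopping\\ with unbounded rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much integrability of the rewards is needed, for a given speed of ergodicity, in undiscounted optimal stopping of a Feller process. Suppose that the process converges in total variation, locally uniformly in the initial point, at a log-convex rate $h$, and that the running reward has negative invariant mean. Let $\psi$ and $\varphi$ be concave moduli of uniform integrability for the running reward and for the maxima of the terminal reward over unit time intervals. If $\int_0^\infty[\psi(h)+\varphi(-h')]\,dt<\infty$, the value is finite, continuous and attained. Whenever the integral diverges, there is an example with infinite value on a dense $G_\delta$ set, and another with a locally bounded discontinuous value. Up to constant factors in size and in time, the tail of the integral is the worst-case error of finite horizon approximation. For a bounded running reward and the rate $t^{-\alpha}$, $\alpha>1$, moments of order $p>1$ suffice exactly when $p>1+1/\alpha$.
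\end{abstract}

\section{Introduction}
Consider a Feller process $(X_t)$ on a locally compact separable metric space $E$, with invariant probability measure $\mu$. Given continuous functions $f$ and $g$ with $\mu(f)<0$, we are interested in
\begin{equation}\label{eq:w}
w(x)=\sup_\tau\liminf_{T\to\infty}\ee^x\{J_{\tau\wedge T}\},\qquad J_t=\int_0^tf(X_s)\,ds+g(X_t).
\end{equation}
Palczewski and Stettner \cite{PS16}, extending their results for bounded rewards \cite{PS14}, proved that $w$ is finite and continuous and that the entrance time to $\{w=g\}$ is optimal. They assume that $f$ is bounded, that the law of $X_t$ approaches $\mu$ at an integrable rate $h$, and that $g(X_t)$ has certain uniform integrability properties. They also require $\sup_{t\ge0}g^+(X_t)$ to be integrable. By recurrence, this last condition forces $g$ to be bounded from above on the support of $\mu$ (Remark \ref{rem:C1}). Their work therefore leaves open how large $g$ may be, and whether a slower rate would do.

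The two questions have a common answer. We quantify the uniform integrability of $f(X_t)$ and of $\sup_{s\in[t,t+1]}|g(X_s)|$ by concave moduli $\psi$ and $\varphi$. For a log-convex rate $h$ put
\begin{equation}\label{eq:R}
R(T)=\int_T^\infty\big[\psi(h(t))+\varphi(-h'(t))\big]\,dt.
\end{equation}
The conclusions of \cite{PS16} hold for all problems with data $(h,\psi,\varphi)$ if and only if $R(0)<\infty$. In that case, restricting the horizon to $T$ costs at most $CR(cT)$ on compact sets, and only the constants in this bound can be improved. Every integrable rate has an integrable log-convex majorant, so all processes treated in \cite{PS16} are covered.

Three consequences for bounded $f$ illustrate the test. Under an arbitrary integrable rate, second moments of the terminal reward are not enough, whereas $L^2\log^\beta L$ bounds with $\beta>1$ are. Under a geometric rate, $L\log L$ is not enough, whereas $L\log^\beta L$ with $\beta>1$ is. Under the rate $t^{-\alpha}$, $\alpha>1$, the critical power is $1+1/\alpha$. Sharpness always refers to the class of all Feller processes. Our examples are jump processes, and we make no such claim for smaller classes like elliptic diffusions.

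Related work on the ergodic problem, motivated by impulse control, uses terminal rewards that are bounded from above \cite{PS17} or bounded \cite{S22}. For independent observations and a linear cost, it is classical that a first moment can replace the second if the class of stopping rules is suitably restricted \cite{Rob,FK}. Our threshold $1+1/\alpha$ shows how dependence changes this. Other undiscounted results rely on monotone structure on the line \cite{CS}, on bounded non-negative costs \cite{PSY}, or concern a risk-sensitive functional \cite{JS}. Rates for finite horizon values, in terms of the decay of a killed semigroup, appear in \cite{KR}. Trade-offs between convergence rates and the growth of test functions are familiar from subgeometric ergodic theory \cite{DFG}. They estimate expectations at fixed times, and summing estimates of that kind leads to $\varphi(h)$. The derivative in \eqref{eq:R} appears because the terminal reward is collected only once.

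Section \ref{sec:prelim} lists the assumptions and Section \ref{sec:finite} collects what we need about finite horizons. Section \ref{sec:infinite} shows that the test is sufficient. Section \ref{sec:lower} contains the lower bounds, the counterexamples and the explicit thresholds.

\section{Preliminaries}\label{sec:prelim}
The process $(X_t)$ is conservative, has c\`adl\`ag paths and carries its usual augmented filtration $(\mathcal F_t)$. Its semigroup is $P_t$.

A \emph{rate} is a positive, log-convex, continuously differentiable function $h$ on $[0,\infty)$ with $h(0)=1$ and $h(\infty)=0$. It need not be integrable. The function $-h'$ is then positive and non-increasing, and $h(t)\ge e^{-\kappa t}$ with $\kappa=-h'(0)$. Convexity of $\log h$ gives
\begin{equation}\label{eq:lc}
h(a)h(b)\le h(s)h(t)\qquad\text{if $a,b\in[s,t]$ and $a+b=s+t$.}
\end{equation}
In particular $h(a)h(b)\le h(a+b)$.

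A \emph{modulus} is a continuous, concave, non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. As $\varphi(s)/s$ is non-increasing, we have $\varphi(as)\le a\varphi(s)$ for $a\ge1$, and
\begin{equation}\label{eq:young}
\varphi(s)\le\varphi(r)+s\varphi(r)/r,\qquad s\ge0,\ r>0.
\end{equation}

Fix a rate $h$ and moduli $\psi,\varphi$, and write $G_t=\sup_{s\in[t,t+1]}|g(X_s)|$. Our assumptions are as follows.
\begin{description}
\item[(A1)] $P_t\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$ denotes the continuous functions vanishing at infinity.
\item[(A2)] For a probability measure $\mu$ and a locally bounded function $K$,
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t),\qquad x\in E,\ t\ge0.
\]
\item[(U)] For each compact $\Gamma$ there is $M$ such that, for all $x\in\Gamma$, $t\ge0$ and all events $A$,
\[
\ee^x\{\ind{A}|f(X_t)|\}\le M\psi(\prob^x(A)),\qquad \ee^x\{\ind{A}G_t\}\le M\varphi(\prob^x(A)).
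\]
\end{description}
Under (A1) the process is strong Markov and quasi left-continuous. Under (A2) the measure $\mu$ is invariant. Every bounded $f$ satisfies its part of (U) with $\psi(s)=s$.

Condition (U) makes $|f(X_t)|$ and $G_t$ uniformly integrable, uniformly in $t\ge0$ and $x\in\Gamma$. It is a quantitative form of two assumptions of \cite{PS16}. One is $(B)_T$, the uniform integrability of $\sup_{t\le T}|g(X_t)|$. The other is (C2$'$), which says that $\ee^x\{\ind{A_T}|g(X_T)|\}\to0$ whenever $A_T\in\mathcal F_T$ and $\prob^x(A_T)\to0$. Both are understood uniformly for $x$ in compact sets.

Our examples satisfy a stronger condition of moment type. Let $\hat\varphi(v)=v\varphi(1/v)$ and $\hat\varphi(0)=0$, and define $\hat\psi$ likewise.
\begin{description}
\item[(U$'$)] $|f|\le\hat\psi(U)$ and $|g|\le\hat\varphi(V)$ for continuous $U,V\ge0$ such that
\[
x\mapsto\sup_{t\ge0}\ee^x\Big\{U(X_t)+\sup_{s\in[t,t+1]}V(X_s)\Big\}\quad\text{is locally bounded.}
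\]
\end{description}
By \eqref{eq:young}, $\hat\varphi(v)\le\varphi(r)(v+1/r)$. Taking $r=\prob^x(A)$ shows that (U$'$) implies (U).

If $\Phi$ is convex, strictly increasing and superlinear with $\Phi(0)=0$, then $\varphi(s)=s\Phi^{-1}(1/s)$ is a modulus and $\hat\varphi=\Phi^{-1}$. The condition on $g$ in (U$'$) then reads
\begin{equation}\label{eq:moment}
\sup_{x\in\Gamma}\sup_{t\ge0}\ee^x\{\Phi(G_t)\}<\infty\qquad\text{for every compact }\Gamma.
\end{equation}

\begin{remark}\label{rem:majorant}
Suppose that the bound in (A2) holds with an arbitrary integrable function $h_0$, as in \cite{PS16}. The distance to $\mu$ is non-increasing in $t$ and at most $2$. Hence, after replacing $K$ by $K\vee2$, we may use $h_1(t)=1\wedge\inf_{s\le t}h_0(s)$. The function
\[
e^{-t}+\sum_{n\ge0}\big(h_1(n)-h_1(n+1)\big)e^{1-t/(n+1)}
\]
dominates $h_1$ and is smooth, log-convex and integrable. After normalisation, (A2) holds with an integrable rate in our sense.
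\end{remark}

\section{Optimal stopping on a finite interval}\label{sec:finite}
Throughout this section we assume (A1) and (U). Define
\[
w_T(x)=\sup_{\tau\le T}\ee^x\{J_\tau\},\qquad \tau_T=\inf\{t\le T:\ w_{T-t}(X_t)\le g(X_t)\}.
\]
The first lemma uses the truncation argument of \cite[Section 3]{PS16}, applied here to both rewards.

\begin{lemma}\label{lem:finite}
The map $(T,x)\mapsto w_T(x)$ is continuous and $\tau_T$ is optimal for $w_T$. For every stopping time $\sigma\le\tau_T$,
\begin{equation}\label{eq:dp}
w_T(x)=\ee^x\Big\{\int_0^\sigma f(X_s)\,ds+w_{T-\sigma}(X_\sigma)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
For bounded continuous rewards it is known that the value is jointly continuous \cite[Corollary 2.3]{S11}, and that $Z_t=\int_0^tf(X_s)ds+w_{T-t}(X_t)$ is the Snell envelope of $(J_t)_{t\le T}$; see \cite{Fak} and the proof of \cite[Lemma 2.8]{PS14}. Truncate $f$ and $g$ at $\pm n$ and mark the resulting objects with a superscript $n$. Set
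\[
\xi_n=\int_0^T|f-f^n|(X_s)\,ds+\sup_{s\le T}|g-g^n|(X_s).
\]
By (U), $\ee^x\{\xi_n\}\to0$ locally uniformly. Since $|w_t(x)-w^n_t(x)|\le\ee^x\{\xi_n\}$ for $t\le T$, continuity follows.

By the Markov property, $|Z_t-Z_t^n|\le\ee^x\{\xi_n\mid\mathcal F_t\}$. The Snell envelopes of $J$ and $J^n$ differ by at most the same amount. So $Z$ is the right-continuous Snell envelope of $J$. The process $J$ is right-continuous, left-continuous over stopping times, and $\sup_{t\le T}|J_t|$ is integrable. For such a process, the first time at which it meets its envelope is optimal, and the envelope stopped at that time is a martingale \cite[Theorem 2.2]{PeSh}.
\end{proof}

It is immediate from \eqref{eq:w} that $w_T\uparrow w$. Thus $w$ is lower semicontinuous with values in $(-\infty,\infty]$, and the set $\{w\le g\}$ is closed. Let $\tau^*=\inf\{t\ge0:\ w(X_t)\le g(X_t)\}$. The next argument is that of \cite[Lemma 2.12]{PS14}. We include it to show that it does not need $w$ to be finite.

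\begin{lemma}\label{lem:limit}
$\tau_n\uparrow\tau^*$ almost surely as $n\to\infty$.
\end{lemma}
\begin{proof}
The times $\tau_n$ increase to some $\bar\tau\le\tau^*$. On $\{\bar\tau<\infty\}$, quasi left-continuity gives $X_{\tau_n}\to X_{\bar\tau}$. For fixed $r$ and large $n$ we have $w_r(X_{\tau_n})\le w_{n-\tau_n}(X_{\tau_n})=g(X_{\tau_n})$. Letting $n\to\infty$ and then $r\to\infty$ yields $w(X_{\bar\tau})\le g(X_{\bar\tau})$, so $\tau^*\le\bar\tau$.
\end{proof}

\section{Optimal stopping on the infinite interval under the integral test}\label{sec:infinite}
\begin{theorem}\label{thm:upper}
Assume (A1), (A2), (U), $\mu(f)<0$ and $R(0)<\infty$. Then $w$ is finite and continuous, $\tau^*$ is optimal, and $w(x)=\ee^x\{J_{\tau^*}\}$. Moreover, there is $c>0$ and, for each compact $\Gamma$, a constant $C$ such that
\begin{equation}\label{eq:upper}
\prob^x\{\tau^*\ge T\}\le Ch(cT),\qquad w(x)-w_T(x)\le CR(cT),\qquad x\in\Gamma,\ T\ge0.
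\end{equation}
\end{theorem}

Two lemmas prepare the proof. Together they replace the zero-potential used in \cite{PS14,PS16}. The first shows that the stopping set can be reached, before anything is known about finiteness of $w$. It is modelled on Garsia's proof of the maximal ergodic theorem \cite{Gar}.

\begin{lemma}\label{lem:hopf}
Under (A1), (A2) and (U), $\mu(|f|)$ and $\ee^\mu\{G_0\}$ are finite. If also $\mu(f)<0$, then $\prob^\mu\{\tau^*<\infty\}>0$.
\end{lemma}
\begin{proof}
For fixed $x$ we have $\ee^\mu\{G_0\wedge n\}=\lim_{t\to\infty}\ee^x\{G_t\wedge n\}\le M\varphi(1)$, and similarly for $|f|$. This gives the first claim, and with it $w_n\in L^1(\mu)$.

Apply \eqref{eq:dp} with $T=n$ and $\sigma=\tau_n\wedge1$. On $\{\tau_n\ge1\}$ the terminal term is $w_{n-1}(X_1)\le w_n(X_1)$. On $\{\tau_n<1\}$ it is $g(X_{\tau_n})\le g(X_1)+2G_0\le w_n(X_1)+2G_0$. Integrate with respect to $\mu$ and cancel $\mu(w_n)=\ee^\mu\{w_n(X_1)\}$ to get
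\[
0\le\ee^\mu\Big\{\int_0^{\tau_n\wedge1}f(X_s)\,ds+2G_0\ind{\tau_n<1}\Big\}.
\]
If $\tau^*=\infty$ held $\prob^\mu$-a.s., then by Lemma \ref{lem:limit} and dominated convergence the right-hand side would tend to $\mu(f)<0$.
\end{proof}

The second lemma turns the rate into a tail bound for entrance times, by means of the classical first-entrance decomposition \cite{MT}. Related converse results, stated as drift conditions, are in \cite{CF}. We have to allow $\mu(S)=0$, since a stopping set may be a single point.

\begin{lemma}\label{lem:hit}
Assume (A1) and (A2) with an integrable rate $h$. Let $\tau_S$ be the entrance time to a closed set $S$, and suppose that $\prob^\mu\{\tau_S<\infty\}>0$. Then there are $c\in(0,1]$ and $C$ such that
\[
\prob^x\{\tau_S\ge t\}\le C(1+K(x))h(ct),\qquad x\in E,\ t\ge0.
\]
\end{lemma}
\begin{proof}
By stationarity $\prob^\mu\{\tau_S\le1\}>0$. So there is a compact $\Gamma_0$ for which the event $B=\{\tau_S\le1,\ X_1\in\Gamma_0\}$ has $\beta=\prob^\mu(B)>0$. Let $K_0=\sup_{\Gamma_0}K$. Choose $\ell>0$ and $\gamma\in(0,1]$ with
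\[
K_0\sum_{j\ge1}h(j\ell)\le\beta/4,\qquad h(\gamma)\ge1-\beta/2,
\]
and put $\Delta=\ell+2$. Let $B_n$ be the event $B$ for the path shifted by $n\Delta$, and let $\nu$ be the first $n\ge0$ for which $B_n$ occurs. Write $\pi_n=\prob^x\{\nu=n\}$ and $F_n=\prob^x\{\nu\ge n\}$.

On $\{\nu=k\}$ we have $X_{k\Delta+1}\in\Gamma_0$. Hence (A2) and the Markov property give
\[
\beta-K(x)h(n\Delta)\le\prob^x(B_n)\le\pi_n+\sum_{k<n}\pi_k\big[\beta+K_0h((n-k)\Delta-1)\big].
\]
Since $F_{n+1}=F_n-\pi_n$ and $j\Delta-1\ge j(\ell+\gamma)$ for $j\ge1$, this implies
\begin{equation}\label{eq:renewal}
F_{n+1}\le(1-\beta)F_n+K(x)h(\gamma n)+K_0\sum_{j=1}^n\pi_{n-j}h(j(\ell+\gamma)).
\end{equation}

We show by induction that $F_n\le Ah(\gamma n)$, where $A=1+4(K(x)+K_0)/\beta$. This is clear for $n=0$. Assume it up to $n$. The terms of the sum in \eqref{eq:renewal} with $j(\ell+\gamma)>\gamma n$ add up to at most $h(\gamma n)$, because $\sum_k\pi_k\le1$. For any other $j$, the numbers $\gamma(n-j)$ and $j(\ell+\gamma)$ lie in $[j\ell,\gamma n]$ and sum to $j\ell+\gamma n$. By \eqref{eq:lc},
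\[
\pi_{n-j}h(j(\ell+\gamma))\le Ah(\gamma(n-j))h(j(\ell+\gamma))\le Ah(j\ell)h(\gamma n).
\]
Therefore
\[
F_{n+1}\le\big[(1-\beta)A+K(x)+K_0+\beta A/4\big]h(\gamma n)\le Ah(\gamma)h(\gamma n)\le Ah(\gamma(n+1)).
\]
Finally, $\tau_S\le(\nu+1)\Delta$, so $\prob^x\{\tau_S\ge t\}\le Ah(\gamma(t/\Delta-1)^+)\le Ah(\gamma t/\Delta)/h(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The rate is integrable, because $\psi(s)\ge\psi(1)s$ on $[0,1]$. By Lemmas \ref{lem:hopf} and \ref{lem:hit}, $\prob^x\{\tau^*\ge t\}\le Ah(ct)$ on $\Gamma$, with $A\ge1$ and with $c\in(0,1]$ independent of $\Gamma$. In particular, $\tau^*$ is finite. For $x\in\Gamma$ and an integer $m\ge0$ we estimate the expectation of
\[
D_m=\ind{\tau^*\ge m}\Big(\int_m^{\tau^*}|f(X_s)|\,ds+\max_{m\le n\le\tau^*}G_n\Big),
\]
where $n$ runs over integers. By (U), the integral contributes at most $MA\int_m^\infty\psi(h(cs))\,ds$.

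For $n\ge m$, let $\pi_n$ be the probability that $\tau^*\ge m$ and that the maximum is first attained at $n$. By (U), the maximum contributes at most $M\sum_{n\ge m}\varphi(\pi_n)$. Put $\delta_n=h(cn)-h(c(n+1))$. The events defining $\pi_n$ are disjoint, so
\[
\sum_{k\ge n}\pi_k\le\prob^x\{\tau^*\ge n\}\le A\sum_{k\ge n}\delta_k,\qquad n\ge m.
\]
The sequence $\delta_n$ is positive and non-increasing, hence $\varphi(\delta_n)/\delta_n$ is non-decreasing. Inequality \eqref{eq:young} and summation by parts give
\[
\sum_{n\ge m}\varphi(\pi_n)\le\sum_{n\ge m}\varphi(\delta_n)+\sum_{n\ge m}\pi_n\frac{\varphi(\delta_n)}{\delta_n}\le(1+A)\sum_{n\ge m}\varphi(\delta_n).
\]
For $n\ge1$ we have $\varphi(\delta_n)\le\varphi(-h'(cn))\le c^{-1}\int_{c(n-1)}^{cn}\varphi(-h'(t))\,dt$. Thus, uniformly on $\Gamma$,
\begin{equation}\label{eq:D}
\ee^x\{D_0\}\le C,\qquad \ee^x\{D_m\}\le CR(c(m-1)),\quad m\ge1.
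\end{equation}

Now $|J_{\tau_n}|\le D_0$, and $J_{\tau_n}\to J_{\tau^*}$ by Lemma \ref{lem:limit} and quasi left-continuity. So $w(x)=\lim_n\ee^x\{J_{\tau_n}\}=\ee^x\{J_{\tau^*}\}$ is finite. Since $|J_{\tau^*}-J_{\tau^*\wedge T}|\le2D_{\lfloor T\rfloor}$, estimate \eqref{eq:D} yields
\[
0\le w(x)-w_T(x)\le w(x)-\ee^x\{J_{\tau^*\wedge T}\}\le2CR(cT/2),\qquad T\ge4.
\]
For $T<4$ the same differences are at most $2\ee^x\{D_0\}$. This proves \eqref{eq:upper}, with new constants, and the optimality of $\tau^*$. As a locally uniform limit of the functions $w_T$, the value $w$ is continuous.
\end{proof}

\begin{remark}\label{rem:C1}
Under the assumptions on the process made in \cite{PS16}, Remark \ref{rem:majorant} and Lemma \ref{lem:hit} show that every compact set of positive $\mu$-measure is visited almost surely. Hence $\sup_tg^+(X_t)\ge\sup_{\operatorname{supp}\mu}g^+$ a.s. Integrability of the left-hand side, which is condition (C1) of \cite{PS16}, thus makes $g$ bounded from above on $\operatorname{supp}\mu$.
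\end{remark}

\begin{remark}
All conclusions of Theorem \ref{thm:upper} except the bound on $w-w_T$ remain true if (U) is imposed with $g^+$ in place of $g$, provided that $g$ satisfies $(B)_T$ for all $T$ and (C2$'$). Indeed, Section \ref{sec:finite} uses only $(B)_T$ for $g$. Next, $\mu(|g|)<\infty$. Otherwise (A2) would give times $T_n\uparrow\infty$ with $\ee^x\{|g(X_{T_n})|\ind{|g(X_{T_n})|>n}\}\ge1$, contrary to (C2$'$). So in Lemma \ref{lem:hopf} one can replace $2G_0$ by $\sup_{s\le1}g^+(X_s)+g^-(X_1)$. With $D_m$ defined from $g^+$, Fatou's lemma gives $w(x)\le\ee^x\{J_{\tau^*}\}$, and
\[
J_{\tau^*}-J_{\tau^*\wedge T}\le D_{\lfloor T\rfloor}+\ind{\tau^*>T}\,g^-(X_T).
\]
The expectation of the right-hand side tends to $0$ locally uniformly. This version contains the final theorem of \cite{PS16} whenever $\mu$ has full support.
\end{remark}

\section{Lower bounds and counterexamples}\label{sec:lower}
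Fix any rate $h$ and any moduli $\psi,\varphi$. By a \emph{model} we mean a pure jump process with bounded jump intensity on a closed subset of $\mathbb R$, together with continuous $f$ and $g\ge0$, such that (A1), (A2) and (U$'$) hold and $\mu(f)<0$. We also require $\ee^x\{K(X_T)\}<\infty$ for all $x$ and $T$, because \cite{PS16} assumes this. If $\psi(s)=s$, then (U$'$) makes $f$ bounded, and likewise for $\varphi$ and $g$.

\begin{theorem}\label{thm:lower}
There is a model in which $\mu$ has full support and the following holds.
\begin{enumerate}
\item[(i)] If $R(0)=\infty$, then $w=+\infty$ on a dense $G_\delta$ subset of $E$.
\item[(ii)] If $R(0)<\infty$, then for some $x\in E$ and $c,C>0$,
\[
\prob^x\{\tau^*\ge T\}\ge ch(CT),\qquad w(x)-w_T(x)\ge cR(CT),\qquad T\ge1.
\]
\end{enumerate}
\end{theorem}

Adding finiteness of $w$ to the assumptions does not restore the other conclusions.

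\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(i)] If $R(0)=\infty$, there is a model in which $\mu$ has full support and $w$ is locally bounded but not continuous.
\item[(ii)] If $\int_0^\infty\varphi(-h'(t))\,dt=\infty$, there is a model on a countable discrete space in which $w$ is finite but, for some initial point, no stopping time is optimal.
\end{enumerate}
\end{theorem}

All the models are discrete time chains run at the jump times of a Poisson process.

\begin{lemma}\label{lem:poisson}
Let $(Y_n)$ be a Markov chain whose kernel satisfies $Q\mathcal C_0\subseteq\mathcal C_0$. Suppose that for a probability measure $\mu$, a locally bounded $W\ge1$ and constants $c,C>0$,
\[
QW\le3W,\qquad\|Q^n(x,\cdot)-\mu\|_{TV}\le CW(x)h(cn).
\]
Suppose also that $\sup_nQ^n(U+V)$ is locally bounded for some continuous $U,V\ge0$. Let $(N_t)$ be an independent Poisson process of intensity $\lambda=2(\kappa+1/c)$. Then $X_t=Y_{N_t}$ satisfies (A1) and (A2), with $\ee^x\{K(X_T)\}<\infty$, and (U$'$) holds whenever $|f|\le\hat\psi(U)$ and $|g|\le\hat\varphi(V)$.
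\end{lemma}
\begin{proof}
The semigroup $e^{\lambda t(Q-I)}$ preserves $\mathcal C_0$. Moreover,
\[
\prob\{cN_t<t\}\le e^{t/c}\,\ee\{e^{-N_t}\}\le e^{t/c-\lambda t/2}=e^{-\kappa t}\le h(t).
\]
Thus $\ee\{h(cN_t)\}\le2h(t)$, and (A2) holds with $K=2CW$. We have $P_TK\le e^{2\lambda T}K$. Finally, $U(X_t)+\sup_{s\in[t,t+1]}V(X_s)$ is at most $\sum_{n=N_t}^{N_{t+1}}(U+V)(Y_n)$. By independence, the expectation of this sum is at most $(1+\lambda)\sup_nQ^n(U+V)(x)$.
\end{proof}

For $k\ge1$ put $p_k=h(k)-h(k+1)$ and $b_k=\varphi(p_k)/p_k$. The sequence $(b_k)$ is non-decreasing.

Our basic chain is a variant of the age chain of renewal theory. It climbs a ladder, is offered a prize when it steps off, and then descends. A label $u\in[0,1]$ controls how high it climbs. Long ascents will be extremely rare in equilibrium, while exceptional labels make them as likely as the rate $h$ permits.

Take continuous functions $a_k:[0,1]\to(0,1]$, $k\ge1$, with
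\begin{equation}\label{eq:ak}
\int_0^1a_k(u)\,du\le100^{-k}.
\end{equation}
Set $H_0=1$ and $H_k(u)=\sum_{l\ge k}p_la_l(u)$ for $k\ge1$. These functions are continuous and $0<H_k\le h(k)$. Introduce rungs $\sr_k$, exits $\se_k$ and descent states $\sd_k$ for $k\ge0$, all distinct except that $\sr_0=\se_0=\sd_0$. We call $k$ their \emph{level}. Let $E$ be the product of $[0,1]$ with this countable set, embedded in $\mathbb R$ as a closed union of disjoint unit intervals. The transitions are:
\begin{itemize}
\item From $(u,\sr_k)$, go to $(u,\sr_{k+1})$ with probability $H_{k+1}(u)/H_k(u)$. Otherwise the ascent ends and the chain goes to $(u',\se_k)$, where $u'$ is a fresh uniform label.
\item From $(u,\se_k)$ or $(u,\sd_k)$ with $k\ge1$, go to $(u,\sd_{k-1})$.
\end{itemize}
The rewards do not depend on the label. They are
\[
f(\sr_0)=-\psi(1),\qquad f(\sr_k)=\frac{\psi(h(k))}{h(k)},\qquad g(\se_k)=b_k\qquad(k\ge1),
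\]
and zero elsewhere. Then $|f|=\hat\psi(U)$ and $g=\hat\varphi(V)$, where $U(\sr_k)=1/h(k)$ for $k\ge0$, $V(\se_k)=1/p_k$ for $k\ge1$, and $U,V$ vanish elsewhere.

\begin{lemma}\label{lem:ladder}
For every choice of $(a_k)$ as above, the chain satisfies the assumptions of Lemma \ref{lem:poisson} with $c=\min\{1/12,1/(2\kappa)\}$. The measure $\mu$ has full support and $\mu(f)<0$.
\end{lemma}
\begin{proof}
The transition probabilities are continuous in $u$, and the level changes by at most one in a step. So $Q\mathcal C_0\subseteq\mathcal C_0$. Define $W(u,\sr_k)=1/H_k(u)$ and $W(u,\se_k)=W(u,\sd_k)=1/h(k)$. Then $W\ge1/h(k)$ at level $k$, and $QW\le2W$.

Let $L$ be the top level of the first ascent, which is the current one if the chain starts on a rung. Let $D$ be the first time at which this ascent is over and the chain is at $\sr_0$. For $x$ at level $k$,
\begin{equation}\label{eq:L}
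\prob^x\{L=l\}\le W(x)p_l\ \ (l\ge1),\qquad\prob^x\{L\ge t\}\le W(x)h(t)\ \ (t\ge0),\qquad D\le k+2L+1.
\end{equation}
The state $Y_D$ is independent of $D$ and has law $m_0=\mathrm{Leb}\otimes\delta_{\sr_0}$.

\emph{The chain started from $m_0$.} Here $D=2L+1$. By \eqref{eq:ak}, for $l\ge1$,
\begin{equation}\label{eq:rare}
\prob^{m_0}\{L=l\}\le100^{-l}p_l,\qquad\prob^{m_0}\{L\ge l\}\le100^{-l}h(l).
\end{equation}
So the measures $m_j=\prob^{m_0}\{Y_j\in\cdot\,,\ D>j\}$ have masses $|m_j|\le10^{-j}$. Let $z_n$ be the probability of being at $\sr_0$ at time $n$. Given this event, the label is uniform. Decomposing at the last visit to $\sr_0$ gives
\begin{equation}\label{eq:last}
m_0Q^n=\sum_{j=0}^nz_{n-j}m_j.
\end{equation}
We use the generating function argument behind Kendall's renewal theorem \cite[Chapter 15]{MT}. Comparing masses in \eqref{eq:last} gives
\[
(1-\zeta)\sum_nz_n\zeta^n=\Big(\sum_j|m_j|\zeta^j\Big)^{-1},\qquad|\zeta|<1.
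\]
On $|\zeta|\le3$ the last sum is within $3/7$ of $1$. Cauchy's estimate yields $|z_n-z_{n-1}|\le2\cdot3^{-n}$. Hence $|z_n-z_\infty|\le3^{-n}$, where $z_\infty=1/\sum_j|m_j|$. With $\mu=z_\infty\sum_jm_j$, formula \eqref{eq:last} gives
\[
\|m_0Q^n-\mu\|_{TV}\le\sum_{j\le n}3^{j-n}10^{-j}+\sum_{j>n}10^{-j}\le2\cdot3^{-n}.
\]
The measure $\mu$ has a positive density on every component of $E$. From \eqref{eq:rare} we obtain $\mu(f)\le z_\infty\psi(1)(-1+1/99)<0$ and
\begin{equation}\label{eq:UV}
m_0Q^n(U+V)\le\sum_jm_j(U+V)\le1+2/99.
\end{equation}

\emph{The chain started from $x$ at level $k$.} Conditioning on $D$,
\[
\|Q^n(x,\cdot)-\mu\|_{TV}\le2\cdot3^{-n/2}+2\prob^x\{D>n/2\}.
\]
For $n\ge4$, the event $D>n/2$ requires $k>n/12$ or $L>n/12$. By \eqref{eq:L} and $W(x)\ge1/h(k)$, its probability is at most $2W(x)h(n/12)$. Also $3^{-n/2}\le e^{-\kappa cn}\le h(cn)$. This gives the total variation bound, after enlarging $C$ to cover $n<4$.

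At a given time $n\ge1$ before $D$, the chain can occupy at most one rung and at most one exit, both determined by $x$ and $n$. So \eqref{eq:L} gives $\ee^x\{(U+V)(Y_n)\ind{n<D}\}\le2W(x)$. Together with \eqref{eq:UV}, this shows that $Q^n(U+V)\le2W+2$ for $n\ge1$.
\end{proof}

We thus obtain a model, and its intensity $\lambda\ge24$ depends only on $h$. Let $\sigma$ be the time at which $(X_t)$ ends its first ascent. Up to $\sigma$ there is at most one holding period at $\sr_0$, so $J_{\sigma\wedge t}$ has an integrable lower bound. By Fatou's lemma,
\begin{equation}\label{eq:sigma}
w(x)\ge\ee^x\{J_\sigma\}.
\end{equation}
Since $p_l\ge-h'(l+1)$, we also have, for $m\ge1$,
\begin{equation}\label{eq:S}
S_m:=\sum_{l\ge m}\Big(\frac{\psi(h(l))}\lambda+\varphi(p_l)\Big)\ge\frac{R(m+1)}\lambda.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$ Take
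\[
a_k(u)=\exp\big(-n_k\min_{j\le k}|u-q_j|\big),
\]
with $n_k$ large enough for \eqref{eq:ak}. Then $a_l(q_j)=1$ and $H_l(q_j)=h(l)$ for $l\ge j$.

(i) Let $x$ have label $q_j$ and level $k$. For $l>j+k$ we have $\prob^x\{L\ge l\}\ge h(l)$ and $\prob^x\{L=l\}\ge p_l$. Holding periods have mean $1/\lambda$. So \eqref{eq:sigma} and \eqref{eq:S} give
\[
w(x)\ge-\psi(1)/\lambda+S_{j+k+1}=\infty.
\]
Such points $x$ are dense. The set $\{w=\infty\}=\bigcap_n\{w>n\}$ is a $G_\delta$ by lower semicontinuity.

(ii) Take $x=(q_1,\sr_1)$. Then $J_t$ is non-decreasing on $[0,\sigma]$. For any stopping time $\tau\le T$, monotone convergence gives
\[
w(x)\ge\ee^x\{J_{\tau\vee\sigma}\}\ge\ee^x\{J_\tau\}+\ee^x\{(J_\sigma-J_T)\ind{\sigma>T}\}.
\]
Let $m=\lfloor2\lambda T\rfloor+2$, so that $m+1\le3\lambda T$ for $T\ge1$. The event $\{N_T\le m-2\}$ has probability at least $1/2$. On it, no rung $\sr_l$ with $l\ge m$ has been reached by time $T$. The event is independent of the chain and of the holding periods at those rungs. Hence
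\[
w(x)-w_T(x)\ge S_m/2\ge R(3\lambda T)/(2\lambda).
\]
By \eqref{eq:sigma}, $w>0=g$ on the rungs $\sr_l$, $l\ge1$. So $\tau^*\ge\sigma$, and $\prob^x\{\tau^*\ge T\}\ge h(m)/2\ge h(3\lambda T)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}(i)]
We use the same chain with other functions $a_k$. The expected gain from an ascent from $\sr_1$ with top level $k$ is $B_k=b_k+\lambda^{-1}\sum_{l=1}^kf(\sr_l)$, and $\sum_kp_kB_k=S_1=\infty$. Put $\eta=\psi(1)/(2\lambda)$. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ and choose $\theta_n\in(0,1/2]$ so that $\theta_n\sum_{k\in I_n}p_kB_k=\eta$.

For $k\in I_n$ set $a_k=\varepsilon_k+\theta_n\chi_k$. Here $\chi_k:[0,1]\to[0,1]$ is continuous, equals $1$ at $2^{-n}$, and vanishes at distance $2^{-n-2}$ or more from that point. Take the supports so narrow, and the constants $\varepsilon_k\in(0,1/2]$ so small, that \eqref{eq:ak} holds and $\sum_k\varepsilon_kp_kB_k\le\eta$. Supports belonging to different blocks are disjoint. Thus $\Sigma(u)=\sum_ka_k(u)p_kB_k$ satisfies
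\[
\Sigma\le2\eta,\qquad\Sigma(2^{-n})=\Sigma(0)+\eta\quad(n\ge1).
\]

Define $v(x)=\ee^x\{J_\sigma\}$ on the rungs $\sr_k$, $k\ge1$, and $v=g$ elsewhere. Then $v(u,\sr_k)\le\Sigma(u)/H_k(u)$, with equality for $k=1$. So $v$ is locally bounded, and it is discontinuous at $(0,\sr_1)$.

It remains to show that $w=v$. We have $w\ge v\ge g$ by \eqref{eq:sigma}. We claim that $f+\lambda(Qv-v)\le0$. Equality holds on $\sr_k$ and $\sd_k$ for $k\ge1$. On $\se_k$, $k\ge1$, we have $f=Qv=0$. At $(u,\sr_0)$ the expression equals $-\psi(1)+\lambda\Sigma(u)\le0$. This proves the claim. Hence $\int_0^tf(X_s)ds+v(X_t)$ is a local supermartingale. It is bounded below by $-\psi(1)t$, so it is a supermartingale. It dominates $J$, and optional sampling gives $w\le v$.
\end{proof}

The last construction fits the classical double-or-nothing example (see \cite{CRS}) into the constraints (A2) and (U$'$).

\begin{proof}[Proof of Theorem \ref{thm:other}(ii)]
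Now $\sum_kp_kb_k=\sum_k\varphi(p_k)=\infty$. Split the positive integers into consecutive finite blocks $I_n$, and choose $\theta_n\in(0,2^{-n}]$, so that the weights $\pi_k=\theta_np_k$, $k\in I_n$, satisfy $\sum_{k\in I_n}\pi_kb_k=1$. Write $k_n=\min I_n$, and for $k\in I_n$ put
\[
\Pi_k=\sum_{l\in I_n,\ l\ge k}\pi_l\le h(k).
\]

The states are $\sr_k,\se_k$ for $k\ge1$ and $\sd_k$ for $k\ge0$, without labels. The transitions are:
\begin{itemize}
\item From $\sr_k$, go to $\se_k$ with probability $\pi_k/\Pi_k$, and otherwise to $\sr_{k+1}$.
\item From $\se_k$ with $k\in I_n$, go to $\sr_{k_{n+1}}$ with probability $b_k\Pi_{k_{n+1}}$, and otherwise to $\sd_{k-1}$.
\item From $\sd_k$, go to $\sd_{(k-1)^+}$.
\end{itemize}
We have $b_k\Pi_{k_{n+1}}\le1$ because $(b_l)$ is non-decreasing. The level falls by at most one in a step, so $Q\mathcal C_0\subseteq\mathcal C_0$. Put
\[
f(\sd_0)=-\psi(1),\qquad U(\sd_0)=1,\qquad g(\se_k)=(1-2^{-n})b_k,\qquad V(\se_k)=1/p_k\qquad(k\in I_n),
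\]
and let these functions vanish elsewhere. The function
\[
v(\sr_k)=\frac1{\Pi_k}\sum_{l\in I_n,\ l\ge k}\pi_lb_l\quad(k\in I_n),\qquad v(\se_k)=b_k,\qquad v(\sd_k)=0
\]
satisfies $Qv=v$ and $v(\sr_{k_n})=1/\Pi_{k_n}$. By optional stopping, a chain started at a state $x$ of level less than $k_n$ reaches $\sr_{k_n}$ with probability $v(x)\Pi_{k_n}$.

We verify the remaining assumptions of Lemma \ref{lem:poisson} with $\mu=\delta_{\sd_0}$ and
\[
W(\sr_k)=1/\Pi_k,\qquad W(\se_k)=b_k+1/h(k),\qquad W(\sd_k)=1/h(k).
\]
From $\pi_kb_k\le1$ and $\pi_k\le h(k)$ we get $QW\le3W$. Since $W\ge v$, the chain started at $x$ visits $\sr_l$ with probability at most $W(x)\Pi_l$. It therefore visits $\se_l$ at a positive time with probability at most $W(x)\pi_l$. As $W\ge1/h(k)$ at level $k$, the supremum $L$ of the levels visited satisfies $\prob^x\{L>t\}\le2W(x)h(t)$. Absorption takes at most $3L$ steps, so
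\[
\|Q^j(x,\cdot)-\mu\|_{TV}\le4W(x)h(j/3).
\]
The rungs of a block $I_n$ can be entered at only one rung $\sr_k$, determined by $x$. Given the time of entry, at most one exit $\se_l$ of that block can be occupied at time $j\ge1$, and this has conditional probability $\pi_l/\Pi_k$. So the block contributes at most $\theta_nW(x)$ to $Q^jV(x)$, and $Q^jV\le W$. Lemma \ref{lem:poisson} now yields a model.

The process $v(X_t)$ is a non-negative local martingale that dominates $J_t$, so $w\le v<\infty$. Take $x=\sr_1$. Stopping at the first visit to a descent state or to an exit in block $I_n$ earns at least $(1-2^{-n})v(x)$. Hence $w(x)=v(x)>0$. For any stopping time $\tau$,
\[
\ee^x\{J_{\tau\wedge T}\}\le\ee^x\{g(X_\tau)\ind{\tau<\infty}\}+\ee^x\{g(X_T)\}.
\]
By (U), the last term is at most $M\varphi(\prob^x\{X_T\ne\sd_0\})$, which tends to $0$. The first term is strictly less than $v(x)$. This is because $\ee^x\{v(X_\tau)\ind{\tau<\infty}\}\le v(x)$, while $g<v$ on $\{v>0\}$ and $g=0$ elsewhere. So $\tau$ is not optimal.
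\end{proof}

We finish by evaluating the test for bounded running rewards. Call a condition on $g$ \emph{sufficient for $h$} if it guarantees that $w$ is finite and continuous and that $\tau^*$ is optimal, whenever (A1) and (A2) hold, $f$ is bounded and $\mu(f)<0$.

\begin{cor}
\begin{enumerate}
\item[(a)] Boundedness of $g$ is sufficient for a rate $h$ if and only if $h$ is integrable.
\item[(b)] Let $\alpha,p>1$. Condition \eqref{eq:moment} with $\Phi(y)=y^p$ is sufficient for $h(t)=(1+t)^{-\alpha}$ if and only if $p>1+1/\alpha$. In that case the worst-case order of $w(x)-w_T(x)$ is
\[
T^{-\alpha+\max\{1,\,(\alpha+1)/p\}}.
\]
\item[(c)] Let $\beta>0$ and $0<\gamma\le1$. Condition \eqref{eq:moment} with $\Phi(y)=y\log^\beta(e+y)$ is sufficient for $h(t)=\exp(1-(1+t)^\gamma)$ if and only if $\beta\gamma>1$.
\item[(d)] Let $\beta\ge0$. Condition \eqref{eq:moment} with $\Phi(y)=y^2\log^\beta(e+y)$ is sufficient for every integrable rate if and only if $\beta>1$.
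\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorems \ref{thm:upper} and \ref{thm:lower} with $\psi(s)=s$. In (a), $\varphi(s)=s$. In (b), $\varphi(-h'(t))\asymp t^{-(\alpha+1)(1-1/p)}$ as $t\to\infty$. In (c), $\varphi(s)\asymp\log^{-\beta}(1/s)$ near $0$, so $\varphi(-h'(t))\asymp t^{-\beta\gamma}$.

For (d), inequality \eqref{eq:young} with $r=1/\Phi(t)$ gives $\varphi(-h'(t))\le-th'(t)+t/\Phi(t)$. This is integrable at infinity if $h$ is integrable and $\beta>1$. If $\beta\le1$, then $\varphi(s)\ge c\sqrt{s/\log(1/s)}$ near $0$. Take $h(t)$ proportional to $1/(y\log y\,(\log\log y)^2)$ with $y=t+16$. This is an integrable rate, and $\varphi(-h'(t))\ge c'/(t\log t\log\log t)$ for large $t$. So $R(0)=\infty$.
\end{proof}

\end{document}
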